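# Constructive null control of semilinear 1D heat equations whenever a control exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021, Lemoine and Münch constructed null controls for $y_t-y_{xx}+g(y)=f1_\omega$ on a bounded interval by a least-squares algorithm of order $1+p$. They required $g'$ to be uniformly $p$-Hölder continuous and to grow at most like a small multiple of $\ln^{3/2}|r|$. We give an algorithm which, for every $g\in C^1(\mathbb R)$ with $g(0)=0$, every interval $\omega$ and every initial datum in $H^1_0$, converges to a null control as soon as one exists. After finitely many steps the convergence is superlinear, and of order $1+p$ if $g'$ is locally $p$-Hölder continuous. The construction also proves that null controls exist, for all such data and in any time, if $\int_0^rg\le r^2\kappa(|r|)^2$ with $\kappa$ continuous, nondecreasing and $\int^\infty dr/(r\kappa(r))=\infty$. This one-sided condition allows source terms of arbitrarily fast growth, and its integral requirement is sharp.

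**AMS Classifications:** 35K58, 93B05.

**Keywords:** Semilinear heat equation, null controllability, least-squares method, sign changes, Keller–Osserman condition.

## 1. Introduction

Fix a time $T>0$ and an interval $\omega=(a,a')$ with $0<a<a'<1$. Write $\Omega=(0,1)$, $Q_T=\Omega\times(0,T)$ and $q_T=\omega\times(0,T)$, and consider

$$y_t-y_{xx}+g(y)=f1_\omega\ \text{ in }Q_T,\qquad y(0,\cdot)=y(1,\cdot)=0,\qquad y(\cdot,0)=u_0.\tag{1}$$

We always assume that $u_0\in H^1_0(\Omega)$, $g\in C^1(\mathbb R)$ and $g(0)=0$. States are sought in

$$\mathcal H=L^2(0,T;H^2\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))\subset C(\overline{Q_T}).$$

A *controlled pair* is a solution $(y,f)\in\mathcal H\times L^2(q_T)$ of (1) with $y(\cdot,T)=0$. In particular, the control has to prevent blow-up.

Fernández-Cara and Zuazua [5] obtained null controls by a fixed point theorem when $g(r)=o(|r|\ln^{3/2}|r|)$ and $g'$ obeys a polynomial bound. They also gave counterexamples of growth $|r|\ln^q|r|$ with $q>2$. A convergent construction was found in [11] for bounded $g'$, and then extended as follows.

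**Theorem 1** (Lemoine and Münch [12]). *Suppose that $|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)$ with $\beta$ small enough, and that $g'$ is uniformly Hölder continuous on $\mathbb R$ with exponent $p\in[0,1]$ (bounded, if $p=0$). Then a damped Newton sequence for a weighted least-squares functional converges to a controlled pair, with order $1+p$ after finitely many steps.*

Ervedoza, Lemoine and Münch [4] later gave a contraction scheme in several space dimensions, still under a logarithmic bound on $g'$.

The existence theory has recently gone further for particular nonlinearities. Le Balc'h [10] treated $g(r)=cr\ln^q(2+|r|)$ with $q<2$ in any dimension. Chorfi, Et-Tahri and Maniar [3] reached $q=2$ and left open the case $q>2$, $c<0$. Lü and Wang [13] proved boundary controllability to trajectories in one dimension for $g(r)=-r^3$.

We improve Theorem 1 in two ways.

First, we replace its hypotheses by the weakest possible one. **Our algorithm converges to a controlled pair whenever a controlled pair exists** (Theorem 2). It needs no growth condition and no knowledge of such a pair. The order $1+p$ only requires local Hölder continuity of $g'$.

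Second, let $G(r)=\int_0^rg$. **The algorithm converges for all $u_0$ and all $T>0$** (Theorem 3) under the following hypothesis.

**(H)** There is a continuous nondecreasing $\kappa:[0,\infty)\to[1,\infty)$ such that
$$G(r)\le r^2\kappa(|r|)^2\quad\text{for all }r\in\mathbb R,\qquad\int_1^\infty\frac{dr}{r\kappa(r)}=\infty .$$

This is also a new controllability result. Hypothesis (H) bounds only the primitive of $g$, and only from above. It holds whenever $rg(r)\le Cr^2\ln^2(2+|r|)$. It therefore covers:

- the nonlinearities of Theorem 1, with any $\beta$, and the three particular families quoted above;
- all sources with $rg(r)\le0$, such as $-|r|^{q-1}r$ and $-r\ln^q(2+|r|)$ for any $q>1$, or $1-e^r$;
- strongly oscillating functions such as $r^9\sin r^{10}$.

The integral condition in (H) cannot be weakened (Section 5).

The method first minimizes a least-squares functional over a set of bounded boundary controls, by the conditional gradient method [7]. The descent can fail only by producing a bang-bang control with a certain alternation property, which we call an *obstruction*. Both theorems come down to excluding obstructions. Newton iterations, as in [12], then finish the construction.

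Several ingredients are borrowed. Counting sign changes along nodal domains is classical [1, 14], as is the study of switchings in linear parabolic control [9]. The closest work is [13]. It also uses a bound on the first nodal interval, and it excludes blow-up by combining the energy identity with a bound on the final state. Its key estimate comes from a limit equation adapted to the cubic term. We use instead Lyapunov functionals of Zelenyak–Matano type [15, 6] and an analogue of the length–area principle for multivalent functions [8].

Section 2 contains the local theory and Section 3 defines the algorithm. Section 4 proves the two theorems. Sections 5 and 6 discuss sharpness, consequences and limitations.

**Notations.** We write $r_+=\max(r,0)$ and $K=1+\|u_0\|_\infty$. The Dirichlet heat semigroup on $\Omega$ is $e^{t\Delta}$, and $\mathcal H(I)$ is the space $\mathcal H$ over a time interval $I$.

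## 2. A local result based on the linearized heat equation

Let $I=(t_0,t_1)$, let $\omega'\subset\omega$ be an open interval, and let $\Lambda\ge0$. We use [12, Theorem 2] with a fixed Carleman parameter, together with the usual $L^2$ parabolic estimate. It provides a constant $C_0$ and weights $\rho\ge\rho_0\ge1$, bounded on $\Omega\times(t_0,t)$ for each $t<t_1$, with the following property. If $\|A\|_\infty\le\Lambda$ and $\rho_0B\in L^2(\Omega\times I)$, then

$$Y_t-Y_{xx}+AY=F1_{\omega'}+B,\qquad Y\in\mathcal H(I),\qquad Y(t_0)=Y(t_1)=0\tag{2}$$

has a unique solution $(Y,F)$ minimizing $\|\rho Y\|_2^2+\|\rho_0F\|_2^2$, and

$$\|\rho_0Y\|_2+\|Y\|_\infty+\|Y\|_{\mathcal H(I)}+\|F\|_2\le C_0\|\rho_0B\|_2.\tag{3}$$

Let $\mathcal R(y,f)=y_t-y_{xx}+g(y)-f1_\omega$ be the residual. The Newton iteration is

$$(y_{k+1},f_{k+1})=(y_k-Y_k,\ f_k-F_k1_{\omega'}),\tag{4}$$

where $(Y_k,F_k)$ is the minimal solution of (2) for $A=g'(y_k)$ and $B=\mathcal R(y_k,f_k)$. Put $e_k=\|\rho_0\mathcal R(y_k,f_k)\|_2$.

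**Lemma 1.** *Let $\alpha>0$. Let $\Lambda$ be the maximum of $|g'|$ and $\mathfrak m$ the modulus of continuity of $g'$ on $[-\alpha-1,\alpha+1]$. Choose $\delta>0$ with $2C_0\delta\le1$ and $2C_0\mathfrak m(C_0\delta)\le1$. Suppose that $(y_0,f_0)\in\mathcal H(I)\times L^2(\omega\times I)$, $\|y_0\|_\infty\le\alpha$ and $e_0\le\delta$.*

*Then (4) converges to a zero $(y,f)$ of $\mathcal R$, with $y=y_0$ at times $t_0,t_1$ and $f=f_0$ outside $\omega'$. Moreover,*

$$\|y-y_k\|_{\mathcal H(I)}+\|f-f_k\|_2\le2C_0e_k,\qquad e_{k+1}\le C_0\mathfrak m(C_0e_k)\,e_k\le e_k/2.\tag{5}$$

*Proof.* Suppose that $e_j\le2^{-j}\delta$ for $j\le k$. By (3), $\|y_j\|_\infty\le\alpha+2C_0\delta\le\alpha+1$ for $j\le k+1$. Since

$$\mathcal R(y_{k+1},f_{k+1})=g(y_k-Y_k)-g(y_k)+g'(y_k)Y_k,$$

we get $e_{k+1}\le\mathfrak m(\|Y_k\|_\infty)\|\rho_0Y_k\|_2$. With (3), this proves the second estimate in (5) by induction. Summing (3) gives the convergence and the first estimate. ∎

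The next lemma shows that a controllable datum can be controlled with some room to spare, in time and in space.

**Lemma 2.** *If a controlled pair exists, then there are $\eta>0$ and a controlled pair $(y^*,f^*)$ such that $y^*=0$ for $t\ge T-\eta$ and $f^*=0$ for $x\notin[a+\eta,a'-\eta]$.*

*Proof.* Extend a controlled pair $(y,f)$ by zero for $t>T$. For $0<\theta<T/4$, set

$$y_0(t)=y(t+2\theta)+(1-4t/T)_+\,e^{t\Delta}\big(u_0-y(2\theta)\big),\qquad f_0(t)=f(t+2\theta).$$

These states are uniformly bounded. The residual vanishes for $t>T/4$ and tends to zero uniformly as $\theta\to0$. For a small fixed $\theta$, Lemma 1 on $(0,T/2)$ therefore gives a controlled pair that vanishes for $t\ge T-2\theta$.

Now set its control to zero outside $[a+\eta,a'-\eta]$. The resulting residual vanishes for $t>T-2\theta$ and tends to zero in $L^2$ as $\eta\to0$. For small $\eta\le\theta$, apply Lemma 1 on $(0,T-\theta)$ with a fixed $\omega'\Subset\omega$. ∎

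## 3. The least-squares method

### 3.1. An auxiliary least-squares problem

We treat the two sides of $\omega$ separately and describe the left one. The right one is handled by the reflection $x\mapsto1-x$. Choose parameters

$$0<\tau<T,\qquad a<b<\tfrac12(a+a'),\qquad0<\varepsilon\le\tfrac13,\qquad R\ge M\ge K.$$

For each $R$, fix a bounded odd $C^1$ function $\pi_R$ with $0\le\pi_R'\le1$ and $\pi_R(r)=r$ on $[-R,R]$. Put $g_R=g\circ\pi_R$. Define $\tilde g(x,\cdot)=g_R$ for $x<a$ and $\tilde g(x,\cdot)=g_M$ for $x>a$.

For $h$ in $\mathcal U=\{h\in L^\infty(0,\tau):|h|\le M\}$, let $y_h$ be the bounded solution in $\mathcal Q=[0,b]\times[0,\tau]$ of

$$y_t-y_{xx}+\tilde g(x,y)=0,\qquad y(0,\cdot)=0,\qquad y(b,\cdot)=h,\qquad y(\cdot,0)=u_0.\tag{6}$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,a]$ and supported in $[0,b)$.

Let $z_h$ solve the heat equation with the data of (6). Then $y_h-z_h$ solves a heat equation with zero data and a bounded source. Since $\tilde g$ is Lipschitz in $r$, linear theory gives the following facts.

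- The function $y_h$ is continuous on $[0,b)\times[0,\tau]$, and at the points $(b,t)$, $t>0$, where $h$ is continuous.
- The function $\chi y_h$, extended by zero, belongs to $\mathcal H(0,\tau)$.
- If $h_j\to h$ weakly-$*$ in $\mathcal U$, then $y_{h_j}\to y_h$ boundedly and locally uniformly on $[0,b)\times[0,\tau]$.

We minimize over $\mathcal U$ the functional

$$E(h)=\frac12\int_0^b\big(|\chi y_h(\cdot,\tau)|-2\varepsilon\big)_+^2\,dx.$$

Let $\varphi$ solve $-\varphi_t-\varphi_{xx}+\partial_r\tilde g(x,y_h)\varphi=0$, with $\varphi=0$ at $x=0,b$ and

$$\varphi(\cdot,\tau)=\chi\,\operatorname{sgn}(y_h(\cdot,\tau))\,\big(|\chi y_h(\cdot,\tau)|-2\varepsilon\big)_+ .$$

Put $d_h=-\varphi_x(b,\cdot)$. This function is integrable, and continuous on $[0,\tau)$. Integration by parts against the linearized equation gives the directional derivative

$$E'(h)\cdot(v-h)=\int_0^\tau d_h\,(v-h)\,dt,\qquad v\in\mathcal U.\tag{7}$$

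It is minimal for $v=v_h:=-M\operatorname{sgn}d_h$.

### 3.2. Sign properties of the functional $E$

**Definition 1.** A control $v$ is *bang-bang* if there are $0=t_0<\dots<t_N=\tau$ and alternating signs $\nu_1,\dots,\nu_N$ such that $v=\nu_iM$ a.e. on the $i$-th *arc* $(t_{i-1},t_i)$. It is an *obstruction* if, in addition, there are $0<x_1<\dots<x_N<b$ with

$$\nu_i\,y_v(x_i,\tau)<-\varepsilon,\qquad i=1,\dots,N.$$

We use two classical facts in rectangles $[0,b]\times[t',t'']$. Finitely many points of the right side $x=b$, where the data jump, may be removed from the rectangle.

**(MP)** Let $w$ be bounded and continuous, with $w_t-w_{xx}\le\Lambda w$ at interior points where $w>0$. Then every connected component of $\{w>0\}$ meets the parabolic boundary.

Otherwise $e^{-\Lambda t}w$, restricted to that component and extended by zero, would contradict the maximum principle for bounded subsolutions of the heat equation.

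**(J)** Two disjoint paths in a rectangle cannot have their endpoints interlaced on the boundary.

In particular, order the bottom side from left to right, followed by the right side upwards. Two disjoint paths from the top side to these sides arrive in the left-to-right order of their starting points.

**Lemma 3.** *If $E(h)>0$, then $d_h\ne0$ a.e. and $v_h$ is bang-bang. If moreover $\|\chi(y_{v_h}-y_h)(\cdot,\tau)\|_\infty\le\varepsilon$, then $v_h$ is an obstruction.*

*Proof.* By [1, Theorem C], a nontrivial solution of a one-dimensional Dirichlet heat equation with bounded potential has finitely many zeros at each positive time. Their number is nonincreasing and drops at each multiple zero, including a multiple zero at an endpoint. Applied to $\varphi$ in reversed time, this shows that the zeros of $d_h$ are isolated in $(0,\tau)$.

Let $d_h$ take nonzero values of alternating signs at times $t_1'<\dots<t_m'$. Just to the left of $(b,t_i')$, the function $\varphi$ has the sign of $d_h(t_i')$. By (MP) in reversed time, a path along which $\varphi$ keeps this sign leads from $(b,t_i')$ to a point $(x_i,\tau)$. Consecutive paths are disjoint, so $x_1<\dots<x_m$ by (J).

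At $x_i$, the function $\chi y_h(\cdot,\tau)$ has the sign of $d_h(t_i')$ and modulus greater than $2\varepsilon$. Its uniform continuity bounds $m$, so $v_h$ is bang-bang. Choosing one time $t_i'$ in each arc gives the last assertion. ∎

**Lemma 4.** *Let $v$ be an obstruction. Let $y^*\in C(\mathcal Q)$ solve the differential equation in (6), with any initial datum, and satisfy $y^*(0,\cdot)=0$, $y^*(\cdot,\tau)=0$ and $|y^*|<M$. Then the component $D$ of $\{y_v\neq y^*\}$ containing $(x_1,\tau)$ meets the bottom side of $\mathcal Q$ and does not meet its right side.*

*Proof.* The difference $w=y_v-y^*$ solves a heat equation with bounded potential. By (MP), each $(x_i,\tau)$ is joined inside $\{\nu_iw<0\}$ to a point $z_i$ of the bottom or right side. By (J), these points are in increasing order.

If $D$ met the right side, we could take $z_1$ there, and then every $z_i$ would lie there. On that side $w$ has the sign of $v$. Thus $z_1$ would lie beyond the first arc and, by induction, $z_i$ beyond the $i$-th arc. This is impossible for $i=N$. ∎

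**The descent.** Start from any $h^0\in\mathcal U$. Given $h^j$, proceed as follows.

1. If $\|\chi y_{h^j}(\cdot,\tau)\|_\infty\le3\varepsilon$, stop with *success*.
2. Otherwise put $v^j=v_{h^j}$. If $\|\chi(y_{v^j}-y_{h^j})(\cdot,\tau)\|_\infty\le\varepsilon$, stop with *failure*.
3. Otherwise put $h^{j+1}=h^j+\lambda_j(v^j-h^j)$, where $\lambda_j\in[0,1]$ minimizes $E$ on this segment.

**Proposition 1.** *The descent stops after finitely many steps. If it fails, an obstruction exists.*

*Proof.* The second assertion follows from Lemma 3. Suppose that the descent never stops. The values $E(h^j)$ are nonincreasing, and a subsequence of $(h^j)$ converges weakly-$*$ to some $h\in\mathcal U$. Then $E(h)=\lim_jE(h^j)$. Also $\|\chi y_h(\cdot,\tau)\|_\infty\ge3\varepsilon$, so $E(h)>0$.

Along the subsequence, the adjoint final data converge uniformly, and the potentials converge boundedly a.e. Parabolic regularity gives $d_{h^j}(t)\to d_h(t)$ for $t<\tau$. Since $d_h\ne0$ a.e., we have $v^j\to v_h$ a.e.

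Passing to the limit in $E(h^{j+1})\le E(h^j+\lambda(v^j-h^j))$ gives $E(h)\le E(h+\lambda(v_h-h))$ for all $\lambda\in[0,1]$. By (7),

$$\int_0^\tau\big(M|d_h|+d_hh\big)\,dt\le0,$$

which forces $h=v_h$. The test in step 2 is then satisfied for some $j$, a contradiction. ∎

A successful descent with $R$ large does not see the truncation outside $\omega$. This holds for every $g$.

**Proposition 2.** *Fix $\tau$, $b$ and $M$. There is $R_*$ such that, if $R\ge R_*$, $h\in\mathcal U$ and $|y_h(\cdot,\tau)|\le1$ on $(0,a)$, then $|y_h|\le R_*$ on $(0,a)\times(0,\tau)$.*

*Proof.* Write $y=y_h$ and $G_R(r)=\int_0^rg_R$. All constants are independent of $h$ and of the large parameter $R$.

*Step 1: an upper bound for $G_R(y)$.* Let $m=\sup|g_M|$. Suppose that $g(r_1)\ge0$ for some $r_1\ge M+m$. For $R\ge r_1$, the function $r_1-\frac m2(x-a)_+^2$ is a supersolution of (6), so $y\le r_1$. If there is no such $r_1$, then $g_R<0$ on $[M+m,\infty)$ for $R\ge M+m$. The same alternative holds for negative values. In every case, $G_R(y)\le C_1-1$ for some constant $C_1$.

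*Step 2: a bound for $y_t$.* Let $\chi_1$ be smooth, zero on $[0,a]$ and equal to $1$ near $b$. Then $\tilde y=y-\chi_1z_h$ has zero boundary values and initial datum $(1-\chi_1)u_0\in H_0^1(0,b)$. It solves

$$\tilde y_t-\tilde y_{xx}+1_{(0,a)}g_R(\tilde y)=2\chi_1'\partial_xz_h+\chi_1''z_h-1_{(a,b)}g_M(y).$$

The right-hand side is bounded in $L^2$, by $|z_h|\le M$ and the local energy estimate for $z_h$. Multiply by $\tilde y_t$ and integrate. The term $\int_0^aG_R(\tilde y)\,dx$ is bounded at $t=0$ and at $t=\tau$, so $\|\tilde y_t\|_{L^2(\mathcal Q)}\le C$. Hence

$$\|y_t\|_{L^2((0,a)\times(0,\tau))}+\sup_t\|y(\cdot,t)\|_{L^2(0,a)}\le C_2.$$

*Step 3: a bound for $y_x$.* For a.e. $t$, consider on $[0,a]$ the function $e=(y_x^2+2C_1-2G_R(y))^{1/2}$, and let $\bar e$ be its maximum. We have $|y_x|\le e$ and $ee_x=y_xy_t$. Thus $e\ge\bar e-\|y_t(\cdot,t)\|_{L^2(0,a)}$.

Define $A$ by $5C_2^2/A^2=a/2$. On $\{|y|\le2A\}$ we have $|y_x|\ge e-C$. So either $\bar e\le2C+2\|y_t(\cdot,t)\|_{L^2(0,a)}$, or $\bar e/2\le|y_x|\le\bar e$ on that set.

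In the second case, $y$ is monotone on each component of $\{|y|<2A\}$. The part of a component where $|y|<A$ has length at most $4A/\bar e$. If this part is nonempty and the component does not contain $x=a$, the rest of the component has length at least $A/\bar e$. Therefore

$$a\le5\,\big|\{|y|\ge A\}\big|+4A/\bar e\le a/2+4A/\bar e,$$

and $\bar e\le8A/a$. Both cases together bound $y_x$ in $L^2(0,\tau;L^\infty(0,a))$.

*Step 4: conclusion.* Consider a rectangle in $[0,a]\times[0,\tau]$ with sides $a\delta$ and $\tau\delta^{3/2}$. By Poincaré's inequality and Steps 2 and 3, the mean oscillation of $y$ on it is at most

$$C\delta\cdot\delta^{-3/4}+C\delta^{3/2}\cdot\delta^{-5/4}\le C\delta^{1/4}.$$

Sum over nested rectangles with $\delta=2^{-i}$ shrinking to a given point. The mean of $y$ on the largest one is bounded, so $|y|\le C$. ∎

### 3.3. The algorithm

Call a success *valid* if $|y_h|\le R$ on $(0,a)\times(0,\tau)$. Suppose that both sides of $\omega$ give valid successes, with the same $\tau$ and $\varepsilon$. Denote the states by $y^{\rm l},y^{\rm r}$ and the cutoffs by $\chi^{\rm l},\chi^{\rm r}$. For $t\le\tau$, set

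$$y_0=\chi^{\rm l}y^{\rm l}+\chi^{\rm r}y^{\rm r}+(1-\chi^{\rm l}-\chi^{\rm r})(1-t/\tau)e^{t\Delta}u_0,\qquad f_0=\partial_ty_0-\partial_{xx}y_0+g(y_0).\tag{8}$$

Then $f_0$ vanishes outside $\omega$. So $(y_0,f_0)$ solves (1) up to time $\tau$, and $|y_0(\cdot,\tau)|\le3\varepsilon$. For $t>\tau$, set

$$y_0(t)=\Big(1-2\,\frac{t-\tau}{T-\tau}\Big)_+e^{(t-\tau)\Delta}y_0(\tau),\qquad f_0=0.\tag{9}$$

The residual is supported in $\tau\le t\le(\tau+T)/2$ and is bounded by $3\varepsilon\big(2/(T-\tau)+\max_{[-1,1]}|g'|\big)$. Hence we can fix $\varepsilon(\tau)\in(0,1/3]$, independent of $b$, $M$ and $R$, for which Lemma 1 applies with $I=(\tau,T)$, $\alpha=1$ and $\omega'=\omega$.

**Algorithm.** Start with $n=2$.

1. Set $M=2^nK$, $\tau=(1-2^{-n})T$, $b=a+2^{-n}(a'-a)$ and $\varepsilon=\varepsilon(\tau)$.
2. On each side of $\omega$, run the descent with $R=M,2M,4M,\dots$ until it gives a failure or a valid success.
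3. If either side fails, increase $n$ by one and return to step 1.
4. Otherwise define $(y_0,f_0)$ by (8)–(9). Iterate (4) on $(\tau,T)$, leaving the pair unchanged on $(0,\tau)$.

By Propositions 1 and 2, each passage through step 2 takes finitely many descent steps.

## 4. Convergence of the method

### 4.1. Convergence whenever a control exists

**Theorem 2.** *Let $g\in C^1(\mathbb R)$ with $g(0)=0$, let $T>0$ and let $u_0\in H_0^1(\Omega)$. The algorithm reaches step 4 after finitely many descent steps if and only if (1) has a controlled pair.*

*In that case $(y_k,f_k)$ converges to a controlled pair $(y,f)$, and*

$$\|y-y_k\|_{\mathcal H}+\|f-f_k\|_{L^2(q_T)}\le Ce_k,\qquad e_{k+1}\le e_k/2,\qquad e_{k+1}=o(e_k).$$

*If $g'$ is Hölder continuous on $[-2,2]$ with exponent $p\in(0,1]$, then $e_{k+1}\le Ce_k^{1+p}$.*

*Proof.* If step 4 is reached, Lemma 1 gives a controlled pair and all the estimates.

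Conversely, suppose that a controlled pair exists, and take $(y^*,f^*)$ and $\eta$ from Lemma 2. For large $n$ we have $b<a+\eta$, $\tau>T-\eta$ and $M>\|y^*\|_\infty$. The restriction of $y^*$ to $\mathcal Q$ then satisfies the assumptions of Lemma 4, for every $R\ge M$.

If $v$ were an obstruction, that lemma would give a point of the bottom side where $y_v\ne y^*$. But both functions equal $u_0$ there. So the descent cannot fail. The same holds on the right of $\omega$, and step 4 is reached. ∎

### 4.2. Convergence for all data under (H)

Assume (H) and fix $\tau$, $b$ and $\varepsilon$. Let $v$ be an obstruction and put $y=y_v$. Our aim is to bound $M$. In this subsection, **all constants are independent of $M$, $R$, $v$ and $N$**.

We only consider times $t$ that are not switching times. We denote by $N(t)$ the index of the arc containing $t$.

**Lemma 5.** *There are constants $\tau_0\in(0,\tau]$ and $\varepsilon_0>0$ such that, for $t\in(0,\tau_0)$:*

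*(a) $y(\cdot,t)$ has a critical point in $(0,b)$ where $|y|\le K$;*

*(b) $y(\cdot,t)$ has at least $N(t)-2$ critical points at which its signs alternate and $|y|>\varepsilon_0$.*

*Proof.* Observe that (MP) applies to $\pm y-\beta(t)$ whenever $0\le\beta\le M$ and $\beta'\ge|g(\pm\beta)|$.

(a) Let $D$ be given by Lemma 4 with $y^*=0$. Take $\beta(t)=\|u_0\|_\infty+t\max_{[-K,K]}|g|$, and choose $\tau_0$ with $\beta(\tau_0)\le K$. Up to time $\tau_0$, every component of $\{|y|>\beta\}$ meets the right side, so none lies in $D$. Thus $|y|\le K$ on $D$ up to that time.

Since $D$ joins the top to the bottom, its section at time $t$ contains an interval at both ends of which $y$ vanishes. Rolle's theorem gives (a).

(b) Take $\beta(t')=\varepsilon e^{\Lambda_1(t'-\tau)}$ with $\Lambda_1=\max_{[-1,1]}|g'|$, and put $\varepsilon_0=\beta(0)$. In $[0,b]\times[t,\tau]$, each $(x_i,\tau)$ is joined inside $\{|y|>\beta\}$ to the bottom or right side. The endpoints are ordered by (J) and carry alternating signs. At most $N-N(t)+1$ of them lie on the right side, one for each remaining arc.

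So at least $N(t)-1$ endpoints lie at time $t$, in distinct nodal intervals of $y(\cdot,t)$. Discard the last one. In each of the other intervals, take a maximum point of $|y|$. ∎

We call *laps* the closed intervals between consecutive points given by (b). There are at least $N(t)-3$ and at most $N$ of them.

**A size function in the phase plane.** Set

$$W(r)=1+2\int_0^{2|r|}\xi\,\kappa(\xi)^2\,d\xi,\qquad H=W-G.$$

Then $H\in C^1$, $H(0)=1$, and (H) gives $H(r)\ge1+r^2\kappa(|r|)^2$. Let $\bar H(r)$ be the maximum of $H$ between $0$ and $r$, and put

$$\mathcal S(r,q)=\max\big(q^2/2+H(r),\ \bar H(r)\big)^{1/2}\ \ge\ \max(1,|r|).$$

The function $\mathcal S$ is locally Lipschitz. It is locally constant where $q^2/2+H(r)<\bar H(r)$.

For $s>1$, define $r_s>0$ by $r_s\kappa(r_s)=s$, and set

$$I(s)=\{r:\bar H(r)<s^2\},\qquad\mu(s)=\frac{s}{|I(s)|},\qquad\gamma(s)=\kappa(2r_s)^2.$$

The interval $I(s)$ contains $0$ and lies in $(-r_s,r_s)$. Therefore

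$$\mu(s)\ge\tfrac12\kappa(r_s)\ge\tfrac12,\qquad|W'(r)|\le8|r|\,\gamma(s)\quad\text{for }r\in I(s).\tag{10}$$

Along the solution, put $\sigma=\mathcal S(y,y_x)$ and $\zeta=y_{xx}+H'(y)$. Since $\partial_x(y_x^2/2+H(y))=y_x\zeta$, we have a.e.

$$|\sigma_x|\le|\zeta|,\qquad\text{and}\qquad y_t=\zeta-W'(y)\ \text{ where }|y|\le M.\tag{11}$$

For a lap $J$, let $s_J=\min_J\sigma$. At the two ends of $J$, the derivative $y_x$ vanishes and $y$ has opposite signs. Hence

$$y(J,t)\supset I(s)\qquad\text{if }s_J\ge s.\tag{12}$$

Let $\ell(s,t)$ be the number of laps at time $t$ with $s_J<s$.

The next estimate is the key point. The control supplies a bounded amount of energy on each arc, and each lap with $s_J\ge s$ stores at least that amount. The unknown number of switchings therefore cancels.

**Lemma 6.** *Let $0\le s'<s$, $1<s\le M$ and $t\in(0,\tau_0)$. Let $\mathcal A$ be the subset of $(0,b)\times(0,t)$ where $s'<\sigma<s$. Then*

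$$\iint_{\mathcal A}\zeta^2\le Cs^2\Big(1+\frac{\ell(s,t)}{\mu(s)}\Big)+\iint_{\mathcal A}W'(y)^2.\tag{13}$$

*Proof.* Take $\psi\in C_c^1((s',s))$ with $0\le\psi\le1$, and put $P=\psi\circ\mathcal S$. This function is Lipschitz, even in $q$, and supported in $I(s)\times(-\sqrt2s,\sqrt2s)$. Off the closed set $\{q^2/2+H=\bar H\}$, it is $C^1$ and satisfies $qP_r=H'(r)P_q$. That set meets each line $r=\text{const}$ in at most two points. Define

$$L(r,q)=\frac12\int_{\mathbb R}|q-q'|\,P(r,q')\,dq',\qquad\bar P(r)=\frac12\int_{\mathbb R}P(r,q')\,dq',\qquad m=\int_{\mathbb R}\bar P.$$

By dominated convergence, $L$ and $L_q$ are $C^1$. We have $L_{qq}=P$ and

$$L_r-qL_{rq}=-\frac12\int_{\mathbb R}\operatorname{sgn}(q-q')\,q'P_r(r,q')\,dq'=-H'(r)P(r,q).\tag{14}$$

Moreover,

$$|L_q|\le\bar P\le\sqrt2s,\qquad|q|\bar P\le L\le(|q|+\sqrt2s)\bar P,\qquad m\le\sqrt2s^2/\mu(s).$$

For the moment, replace $v$ by the continuous control that starts from $u_0(b)$, is affine on each $[t_{i-1},t_{i-1}+\delta]$, and equals $v$ elsewhere. Its state lies in $L^2(H^2)\cap H^1(L^2)$. Integration by parts, justified by density, and (14) give

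$$\frac d{dt}\int_0^bL(y,y_x)\,dx+\int_0^bP(y,y_x)\,y_t\,\zeta\,dx=L_q(y,y_x)\,y_t\big|_{x=b}.$$

This control is monotone on each arc and $|L_q|\le\bar P$. So the right-hand side contributes at most $m$ per arc. On the support of $P$, (11) gives $y_t\zeta\ge\frac12\zeta^2-\frac12W'(y)^2$. Also $\int_0^bL(u_0,u_0')\le Cs^2$. Integrating in time, we find

$$\frac12\int_0^t\!\!\int_0^b\psi(\sigma)\zeta^2+\int_0^b\big(\bar P(y)|y_x|\big)(x,t)\,dx\le Cs^2+N(t)\,m+\frac12\int_0^t\!\!\int_0^b\psi(\sigma)W'(y)^2.\tag{15}$$

As $\delta\to0$, the difference between this state and $y_v$ tends to zero in $W^{2,1}_4((0,b')\times(0,\tau))$ for each $b'<b$. In particular, it tends to zero uniformly there, together with its $x$-derivative. Fatou's lemma on the left and dominated convergence on the right prove (15) for $y=y_v$.

By (12), each lap with $s_J\ge s$ contributes at least $m$ to the second term of (15). That term is therefore at least $(N(t)-3-\ell(s,t))\,m$. Cancel $N(t)\,m$, use the bound on $m$ and $\mu\ge\frac12$, and let $\psi$ increase to $1_{(s',s)}$. ∎

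Fix $s_0\ge2$ with $s_0^2>\max_{[-K,K]}H$. For $s\ge s_0$, set

$$\bar\mu(s)=\sup_{[s_0,s]}\mu,\qquad\Gamma_0(s)=\gamma(4s)+\ln s,\qquad\Gamma(s)=\Gamma_0(s)+\bar\mu(s).$$

These functions are nondecreasing. Since $|I(s)|$ is nondecreasing, we also have $\bar\mu(4s)\le4\bar\mu(s)$.

**Lemma 7.** *If $s_0\le s\le M/4$, there is $t\in(\tau_0/4,\tau_0/2)$ with $\ell(s,t)\le C\,\Gamma(s)$.*

*Proof.* Put $\vartheta(\xi)=\big(\frac1\xi-\frac1{4s}\big)_+$ and

$$X(t)=\int_0^t\!\!\int_0^b\vartheta(\sigma)^2\zeta^2,\qquad Z(t)=\sum_J\int_{s_J}^{2s_J}\vartheta(\xi)\,d\xi,$$

where the sum runs over the laps at time $t$. By Lemma 6, $X$ is finite on $(0,\tau_0)$. Each term of $Z$ is at most $\ln2$. It vanishes if $s_J\ge4s$, and it is at least $\frac12\ln2$ if $s_J<s$. In particular, $\ell(s,t)\le CZ(t)$.

We first bound $Z$. If $\sigma$ reaches $2s_J$ on $J$, then (11) bounds the corresponding term by $\int_J\vartheta(\sigma)|\zeta|\,dx$. On any other lap, $|y_x|\le3s_J$. If such a lap contributes to $Z$, there are two cases:

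- If $s_J<s_0$, its length is at least $2\varepsilon_0/(3s_0)$.
- If $s_0\le s_J<4s$, its length is at least $|I(s_J)|/(3s_J)\ge1/(12\bar\mu(s))$, by (12).

So there are at most $C\bar\mu(s)$ such laps. By the Cauchy–Schwarz inequality,

$$Z(t)\le C\bar\mu(s)+X'(t)^{1/2}\qquad\text{for a.e. }t.\tag{16}$$

We next bound $X$. Apply (13) with $(s',s)$ replaced by $(0,\xi)$. Multiply by $2\vartheta(\xi)/\xi^2=-(\vartheta^2)'(\xi)$ and integrate over $1<\xi<4s$. Since $\mu\ge\frac12$, this gives

$$X(t)\le C\int_1^{4s}\vartheta(\xi)\big(1+\ell(\xi,t)\big)\,d\xi+\int_0^t\!\!\int_0^b\vartheta(\sigma)^2W'(y)^2.$$

The last term is at most $C\gamma(4s)^2$, by (10) and $|y|\le\sigma$. Since $\xi\vartheta(\xi)$ is nonincreasing, a dyadic splitting gives

$$\int_1^{4s}\vartheta(\xi)\,\ell(\xi,t)\,d\xi=\sum_J\int_{s_J}^\infty\vartheta\le C(\ln s)\,Z(t).$$

Together with (16), this shows that $U=X/\Gamma(s)^2$ satisfies $U\le C_3(1+\sqrt{U'})$ a.e. on $(0,\tau_0)$.

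If $U(\tau_0/2)>2C_3$, then $U'\ge U^2/(4C_3^2)$ on $(\tau_0/2,\tau_0)$. As $U$ stays finite, this implies $U(\tau_0/2)\le8C_3^2/\tau_0$. In all cases, $X(\tau_0/2)\le C\Gamma(s)^2$. Hence $X'(t)\le C\Gamma(s)^2$ on a subset of $(\tau_0/4,\tau_0/2)$ of positive measure, and (16) concludes the proof. ∎

**Proposition 3.** *Assume (H) and fix $\tau$, $b$ and $\varepsilon$. There is $M_0$ such that no obstruction exists when $R\ge M\ge M_0$.*

*Proof.* *Step 1: the length–area inequality.* Let $v$ be an obstruction and let $2s_0\le s\le M/4$. Denote by $V(s)$ the area of $\{s/2<\sigma<s\}$ in $(0,b)\times(0,\tau_0)$.

At a.e. time in $(0,\tau_0)$, Lemma 5(a) gives a point where $\sigma<s_0$, while $\sigma\ge M$ at $x=b$. By (11), the integral of $|\zeta|$ over the section of $\{s/2<\sigma<s\}$ at that time is at least $s/2$.

Take $t$ from Lemma 7, and $\mathcal A$ from Lemma 6 with $s'=s/2$. On $\mathcal A$, (10) gives $|W'(y)|\le8s\gamma(s)/\mu(s)$. Since $\Gamma\ge\mu$ and $\Gamma\geq\gamma$, the Cauchy–Schwarz inequality and (13) yield

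$$\Big(\frac{\tau_0s}8\Big)^2\le V(s)\iint_{\mathcal A}\zeta^2\le Cs^2\bigg(V(s)\frac{\Gamma(s)}{\mu(s)}+V(s)^2\frac{\Gamma(s)^2}{\mu(s)^2}\bigg).$$

Thus $V(s)\ge c\,\mu(s)/\Gamma(s)$ with $c>0$.

Let $(\xi_i)$ be a sequence in $[2s_0,\infty)$ with $\xi_{i+1}\ge2\xi_i$. The sets $\{\xi_i/2<\sigma<\xi_i\}$ are disjoint, so

$$\sum_{\xi_i\le M/4}\frac{\mu(\xi_i)}{\Gamma(\xi_i)}\le\frac{b\tau_0}c.$$

The functions $\mu$ and $\Gamma$ do not depend on $M$. To bound $M$, it suffices to find one such sequence for which the full series diverges.

*Step 2: the case where $\bar\mu(s)>\Gamma_0(s)$ for arbitrarily large $s$.* For such an $s$, choose $\xi\in[s_0,s]$ with $\mu(\xi)\ge\bar\mu(s)/2$. Then $\Gamma(\xi)\le2\bar\mu(s)\le4\mu(\xi)$. These points $\xi$ are unbounded, because $\frac12\ln s\le\mu(\xi)\le\xi/|I(s_0)|$. We obtain a series whose terms are all at least $1/4$.

*Step 3: the case where $\Gamma\le2\Gamma_0$ for all large $s$.* Put $\kappa_i=\kappa(2^i)$ and $\xi_i=2^i\kappa_i$ for large $i$. Then

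$$\mu(\xi_i)\ge\kappa_i/2,\qquad\gamma(4\xi_i)\le\kappa_{i+3}^2,\qquad\ln\xi_i\le i+\kappa_i.$$

So it suffices to prove that $\sum_i\kappa_i/(\kappa_{i+3}^2+i)=\infty$.

If $\kappa_{j+3}^2\le j$ for infinitely many $j$, each corresponding block $j/2\le i\le j$ contributes at least $1/4$. Otherwise, for large $i$,

$$\frac{2\kappa_i}{\kappa_{i+3}^2+i}\ge\frac{\kappa_i}{\kappa_{i+3}^2}\ge\frac2{\kappa_{i+3}}-\frac1{\kappa_i}.$$

The partial sums of the right-hand side differ from those of $\sum1/\kappa_i$ by a bounded amount. The latter series diverges by (H). ∎

**Theorem 3.** *Let $g\in C^1(\mathbb R)$ satisfy $g(0)=0$ and (H). For every $T>0$ and every $u_0\in H^1_0(\Omega)$, equation (1) has a controlled pair. The algorithm converges to one, at the rates given in Theorem 2.*

*Proof.* Fix $\tau$ and $b$, and take $\varepsilon=\varepsilon(\tau)$. For $M$ large, Proposition 3 excludes obstructions on both sides of $\omega$, whatever $R\ge M$ is. By Propositions 1 and 2, both descents end in valid successes once $R$ is large. The Newton sequence started from (8)–(9) then converges to a controlled pair. Theorem 2 now applies. ∎

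If the control region is an arbitrary nonempty open set, as in [12], one applies Theorem 3 to an interval inside it.

## 5. Comments

**Sharpness of (H).** Strong absorption limits the influence of the control, as observed in [2]. The barrier argument below needs an assumption on one half-line only.

**Proposition 4.** *Suppose that $G>0$ near $+\infty$ and $\int^{+\infty}G^{-1/2}<\infty$. Then $u_0=-\sin\pi x$ has no controlled pair when $T$ is small.*

*Proof.* For large $e$, the solution of $S''=g(S)$, $S(0)=0$, $S'(0)=\sqrt{2e}$ is increasing. It blows up at $l=\int_0^\infty(2e+2G)^{-1/2}$, and $l<a$. By comparison, every solution $y\in\mathcal H$ of (1) satisfies $y\le S$ for $x<l$.

Put $A=16(1+S(l/2))/l^2$ and $B=\pi^2+2A+\max_{|r|\le A+2}|g|$. On $[0,l/2]\times[0,1/B]$, the function $u_0+A(x-l/4)^2+Bt$ is a supersolution. It dominates $y$ on the parabolic boundary. Hence $y(l/4,T)<0$ whenever $BT<\sin(\pi l/4)$. ∎

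Now let $\kappa\ge1$ be continuous and nondecreasing, with $\int_1^\infty dr/(r\kappa(r))<\infty$. Averaging $\kappa(\theta r)$ smoothly over $\theta\in(\frac12,1)$ and cutting off near $0$ gives a smooth $G\le r^2\kappa(|r|)^2$ to which Proposition 4 applies. So Theorem 3 fails for every such $\kappa$.

**A characterization.** For nonlinearities that behave regularly at infinity, Theorem 3 and Proposition 4 leave no gap.

**Corollary 1.** *Suppose that, for large $r$, the functions $G(r)/r^2$ and $G(-r)/r^2$ are monotone and $G(r)-G(-r)$ does not change sign. Then controlled pairs exist for all $u_0$ and all $T>0$ if and only if*

$$\int_0^\infty\frac{dr}{\sqrt{1+G(r)_+}}=\int_0^\infty\frac{dr}{\sqrt{1+G(-r)_+}}=\infty.$$

*Proof.* Changing $y$ into $-y$ if necessary, assume $G(r)\ge G(-r)$ for large $r$. If $G(r)/r^2$ is bounded above, both integrals diverge and (H) holds with a constant $\kappa$.

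Otherwise $G(r)/r^2$ increases to $+\infty$. If the first integral diverges, so does the second, and (H) holds with $\kappa(r)=C+\sqrt{G(r)}/r$ for large $r$. If it converges, Proposition 4 applies. ∎

For instance, let $g$ be a polynomial of degree at least two with $g(0)=0$. Then (1) is null controllable for all data and all times exactly when the degree is odd and the leading coefficient is negative.

**A comparison principle for controllability.** Lemma 4 has a further consequence, valid without (H).

**Proposition 5.** *Let $u_0^-\le u_0\le u_0^+$ belong to $H^1_0(\Omega)$. If $u_0^-$ and $u_0^+$ have controlled pairs in time $T$, so does $u_0$.*

*Proof.* Let $y^\pm$ be given by Lemma 2 for the data $u_0^\pm$, and run the algorithm for $u_0$. For large $n$, both $y^+$ and $y^-$ are admissible in Lemma 4. An obstruction with $\nu_1=1$ would give a point where $u_0<u_0^-$. One with $\nu_1=-1$ would give a point where $u_0>u_0^+$. So there is no obstruction, and step 4 is reached. ∎

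**Relation to the algorithm of Lemoine and Münch.** In [12], the linear estimate is applied along large trajectories. Its dependence on $\|g'(y_k)\|_\infty$ produces the exponent $3/2$. Our algorithm solves (2) only for states bounded by $2$. Large states are handled by the descent, whose analysis uses no observability constant.

## 6. Conclusions

In one space dimension, the convergent construction of null controls needs no hypothesis beyond their existence, for any $g\in C^1$ with $g(0)=0$. Existence for all data and all times follows from a sharp upper bound on the primitive of $g$.

The results concern the null target. The number of descent steps is finite, but our proof of this uses compactness and gives no estimate. Obtaining one would be a natural next step. The arguments of Section 3.2 rely on the topology of the $(x,t)$-plane, so higher dimensions would require another idea.

## References

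[1] S. Angenent, The zero set of a solution of a parabolic equation, *J. Reine Angew. Math.* 390 (1988), 79–96.

[2] S. Aniţa and D. Tataru, Null controllability for the dissipative semilinear heat equation, *Appl. Math. Optim.* 46 (2002), 97–105.

[3] S.-E. Chorfi, F. Et-Tahri and L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

[4] S. Ervedoza, J. Lemoine and A. Münch, Exact controllability of semilinear heat equations through a constructive approach, *Evol. Equ. Control Theory* 12 (2023).

[5] E. Fernández-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000), 583–616.

[6] B. Fiedler, C. Grotta-Ragazzo and C. Rocha, An explicit Lyapunov function for reflection symmetric parabolic partial differential equations on the circle, arXiv:1802.09763.

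[7] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3 (1956), 95–110.

[8] W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, 1994.

[9] A. Karafiat, The problem of the number of switches in parabolic equations with control, *Ann. Polon. Math.* 34 (1977).

[10] K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the 3/2-barrier, arXiv:2612.28706.

[11] J. Lemoine, I. Marín-Gayte and A. Münch, Approximation of null controls for semilinear heat equations using a least-squares approach, *ESAIM Control Optim. Calc. Var.* 27 (2021), article 63.

[12] J. Lemoine and A. Münch, Constructive exact control of semilinear 1D heat equations, arXiv:2103.09640.

[13] Q. Lü and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

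[14] H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 29 (1982), 401–441.

[15] T. I. Zelenyak, Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable, *Differential Equations* 4 (1968), 17–22.
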